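\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\baru}{\overline{u}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Robust Attractors of Single-Input Monotone Systems\\
with Fading Memory under Long-Delayed Negative Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We determine the robust attractors of a long-delayed negative feedback loop
around a single-input single-output monotone system of any dimension. The
system is assumed to be strictly monotone from input to output and to forget
its initial state exponentially. The fixed point and the two-cycles of its
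characteristic are assumed nondegenerate, but there may be any number of
two-cycles. For every $\delta>0$ and all large delays, disturbances of size
$\delta$ can drive every solution to a stable steady state or to one of
finitely many stable square waves. The square waves correspond to those
attracting two-cycles which are joined by a front of the extended monotone
system.
\end{abstract}

\section*{Introduction}

The theory of monotone input/output systems~\cite{AS03} studies a feedback loop
through its open-loop part
\begin{equation}\label{sys1}
\dot x=f(x,u),\quad y=h(x)
\end{equation}
and its {\em characteristic\/} $k$, which assigns to a constant input the
limiting value of the output. When $h$ reverses order, the feedback $u=y$ is
negative. The small-gain theorem then says that the loop converges globally,
with any delay, provided that the iteration $u^+=k(u)$ does.
Sontag~\cite{S} (see also~\cite{ESS}) traced this theorem to the {\em extended
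system}
\begin{equation}\label{sys2}
\dot x=f(x,u),\quad \dot z=f(z,h(x)),\quad y=h(z),
\end{equation}
which is i/o monotone and has characteristic $k^2=k\circ k$. His note ends by
asking whether two-cycles of $k$ give rise to true periodic orbits under the
feedback $u(t)=y(t-r)$ with $r$ large. Behind this lies a broader question:
what can a long-delayed loop do once the small-gain condition fails?

The published answers that we know of require special structure.
\begin{itemize}
\item
{\em Scalar equations.} For $\dot x=-x+k(x(t-r))$, square waves and their
transition layers were constructed in~\cite{MN,CLM}, and long-lived rapid
transients were studied in~\cite{GMP}.
\item
{\em Cyclic and tridiagonal systems.} Here one can count sign changes, which
leads to a Poincar\'e--Bendixson theorem~\cite{MS}. Oscillations under failure
of the small-gain condition were obtained for such systems in~\cite{E,AS08}.
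\end{itemize}
Neither approach applies to a system with a general interaction graph. Nor is
it clear that a long delay should simplify anything: for non-monotone feedback,
it is a classical source of high-dimensional chaos~\cite{F}.

In this paper we show that, for scalar inputs, {\em a long delay forces a
Poincar\'e--Bendixson alternative on everything that is robust.\/} We assume
strict i/o monotonicity, fading memory, and a generic condition on $k$. There is
no restriction on the dimension, on the shape of the graph, or on the number of
two-cycles. We exhibit a finite list of stable orbits, consisting of square waves
and possibly the steady state, and prove that {\em every\/} solution can be
driven to one of them by a disturbance whose size tends to zero as
$r\to\infty$. Hence any other attractor, whether chaotic, quasiperiodic or
rapidly oscillating, is left under a vanishingly small disturbance. We also
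determine which two-cycles survive as robust oscillations; not all attracting
ones do. Describing attractors through small disturbances follows
Ruelle~\cite{R}.

The main new step is to show that weak resonant forcing turns an arbitrary
signal into a step function. Over a portion of the delay interval the loop
cannot be told apart from the monotone system~(\ref{sys2}), and in a monotone
system a small bias dominates a small shift in time. This gives a quantitative
substitute for Hirsch's generic convergence theorem~\cite{H}; the comparison is
similar in spirit to that of B\'enilan and Crandall~\cite{BC}. The jumps of the
step function are then removed by front tracking, as in~\cite{D}. For the
fronts themselves we adapt known methods, which are credited where they are
used.

\section*{Definitions and Assumptions}

States lie in a compact convex set $X\subset\R^n$, and inputs are Borel functions
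with values in a compact interval $U$. The maps $f$ and $h$ are $C^1$ near
$X\times U$ and $X$. The set $X$ is forward invariant for every input, and
$h(X)$ lies in the interior of $U$. We write $\|\cdot\|$ for the supremum norm.

Along a trajectory $(x(\cdot),u(\cdot))$, let $\Psi(t,s)$ be the transition
matrix of $\dot\xi=f_x(x,u)\xi$, and let
\[
G(t,s)=-Dh(x(t))\,\Psi(t,s)\,f_u(x(s),u(s)).
\]
Our first two assumptions are these:
\begin{itemize}
\item[(H1)] Along every trajectory, $G(t,s)>0$ for $t>s$.
\item[(H2)] There are $C,\lambda>0$ such that, along every trajectory,
$|\Psi(t,s)|\le Ce^{-2\lambda(t-s)}$ for $t\ge s$.
\end{itemize}
Assumption (H1) is a strict form of i/o anti-monotonicity. It holds, for
example, if the system is cooperative, $f_u\ge0$, $Dh\le0$, and the partial
derivatives along some path from the input to the output never vanish. We make
no other use of an order on states. Assumption (H2) expresses fading memory. It
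holds for stable linear systems, for systems that contract some norm, and for
cascades of these. It is stronger than the existence of a characteristic.

Differentiating along a segment of initial states and inputs, we get from (H2)
\begin{equation}\label{iss}
|x(t)-\tilde x(t)|\le Ce^{-2\lambda(t-t_0)}|x(t_0)-\tilde x(t_0)|
+C\sup_{[t_0,t]}|u-\tilde u|
\end{equation}
for any two trajectories. So each input $u:\R\to U$ has exactly one solution
$x:\R\to X$. Let $Ku=h(x)$ be its output and $G_u$ its kernel. The following
properties follow from (H1), (H2), (\ref{iss}) and the variational equation.
\begin{itemize}
\item[(K1)] $K$ is causal, commutes with translations and reverses order. The
functions $Ku$ have a common Lipschitz constant.
\item[(K2)] We have $0<G_u(t,s)\le Ce^{-2\lambda(t-s)}$ and
\[
(Ku-Kv)(t)=-\int_0^1\!\!\int_{-\infty}^tG_{v+\theta(u-v)}(t,s)\,(u-v)(s)\,ds\,d\theta .
\]
\item[(K3)] For each $\eps>0$ there are $\eta,M>0$ such that, if $|u-v|\le\eta$ on
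$[t-M,t]$, then $|G_u(t,s)-G_v(t,s)|\le\eps e^{-\lambda(t-s)}$ for all $s<t$.
\end{itemize}
The i/o operator of~(\ref{sys2}) is $Q=K^2$. It preserves order. Each fixed
power of $Q$ satisfies (K2) and (K3), with other constants and without the minus
sign. Its kernel is continuous when the input is.

On constants, $K$ acts as the characteristic $k$, and $k'<0$. Let $\baru$ be the
fixed point of $k$. Our last assumption is a nondegeneracy condition on the
closed-loop steady states of~(\ref{sys2}):
\begin{itemize}
\item[(H3)] $(k^2)'(p)\ne1$ whenever $k^2(p)=p$.
\end{itemize}
By Sard's theorem, it holds with $\alpha h+\beta$ in place of $h$ for almost all
$(\alpha,\beta)$ near $(1,0)$. Under (H3), $k^2$ has finitely many fixed points.
They are alternately attracting and repelling, and the first and last are
attracting. Let $\cP$ be the set of attracting ones. The map $k$ is an
order-reversing involution of $\cP$.

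Let $p\ne q$ be fixed points of $k^2$. A {\em front\/} from $p$ to $q$, with
{\em lag\/} $c$, is a monotone function $\Phi:\R\to U$ such that
\[
Q\Phi=\Phi(\cdot-c),\qquad \Phi(-\infty)=p,\qquad \Phi(+\infty)=q .
\]
Thus a front is a heteroclinic solution of~(\ref{sys2}) under the {\em advanced\/}
feedback $u(t)=y(t+c)$. It does not involve $r$. Being the response to a
Lipschitz input, it has a uniformly continuous derivative, which tends to zero
at $\pm\infty$. Note that $K\Phi$ is a front from $k(p)$ to $k(q)$ with the same
lag. (This symmetry was pointed out for scalar equations in~\cite{GMP}.)

Suppose that $a<b=k(a)$ is an attracting two-cycle and that a front $\Phi$ joins
$a$ to $b$. Let $P=2r+c$, and define the $P$-periodic function $S$ by
\[
S(t)=\Phi(t)\ \text{ on }[-r/2,\,r/2),\qquad
S(t)=(K\Phi)(t-r)\ \text{ on }[r/2,\,P-r/2).
\]
This is a square wave which alternates between $a$ and $b$.

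Finally, the closed loop with disturbance $d$ is
\begin{equation}\label{loop}
\dot x=f(x,u),\qquad u(t)=h(x(t-r))+d(t),\qquad t\ge0 .
\end{equation}
Its state is the history $x_t\in C([-r,0],X)$, with the supremum norm.
Disturbances are always small enough that $u(t)\in U$. Unless stated otherwise,
$o(1)$ denotes a quantity bounded by a function of $r$ that tends to zero as
$r\to\infty$. If we extend $u$ to $t<0$ by a constant, (\ref{iss}) gives
\begin{equation}\label{signal}
u(t)=Ku(t-r)+d(t)+o(1)\qquad\text{for }t\ge2r .
\end{equation}

\section*{The Main Result}

\begin{theorem}
Assume {\rm(H1)--(H3)}. For all large $r$, statements {\rm(a)} and {\rm(b)} hold.
\begin{itemize}
\item[\rm(a)]
Each attracting two-cycle of $k$ that is joined by a front, of lag $c$, gives a
periodic orbit of~{\rm(\ref{loop})} with $d=0$. Its period is $2r+c+o(1)$, and over
one period its input is $S+o(1)$.
\end{itemize}
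Let $\cL_r$ be the list of these orbits, together with the steady state if
$|k'(\baru)|<1$.
\begin{itemize}
\item[\rm(b)]
Each $\Gamma\in\cL_r$ is orbitally asymptotically stable. Moreover, there are
$\eta_0,C>0$, independent of $r$, with the following property. If
$\dist(x_0,\Gamma)\le\eta\le\eta_0$ and $\|d\|\le\delta\le\eta_0$, then
$\dist(x_t,\Gamma)$ is at most $C(\eta+\delta)+o(1)$ for all $t$, and at most
$C\delta+o(1)$ for large $t$. It tends to zero if $d$ eventually vanishes.
\item[\rm(c)]
For every $\delta>0$ there are $r_\delta$ and $C_\delta$ such that, for every
$r\ge r_\delta$ and every initial history, some disturbance with $\|d\|\le\delta$,
vanishing for $t\ge C_\delta r^2$, makes the solution converge to a member
of~$\cL_r$.
\end{itemize}
\end{theorem}

The essential assertion is (c), where $r_\delta$ does not depend on the history.
We first draw two consequences. Call a nonempty closed set of histories
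{\em $\delta$-trapping\/} if it is forward invariant under all disturbances with
$\|d\|\le\delta$.

\begin{corollary}
Assume {\rm(H1)--(H3)}. For $r\ge r_\delta$, every $\delta$-trapping set contains
an asymptotically stable steady state or periodic orbit. Moreover, the following
are equivalent:
\begin{itemize}
\item[\rm(i)] for some $\delta>0$ and arbitrarily large $r$, there is a
$\delta$-trapping set that does not contain the steady state;
\item[\rm(ii)] for some $\delta>0$ and all large $r$, there is such a set, and it
contains a stable periodic orbit;
\item[\rm(iii)] some attracting two-cycle of $k$ is joined by a front.
\end{itemize}
\end{corollary}

\begin{proof}
The first claim and (i)$\Rightarrow$(iii) follow from (c). For
(iii)$\Rightarrow$(ii), take the closure of the set reachable from the square
wave, and use (b). Clearly (ii) implies (i).
\end{proof}

\begin{corollary}
Assume {\rm(H1)--(H3)}, $0<\delta\le\eta_0$ and $r\ge r_\delta$. Let the pieces of
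$d$ on successive unit intervals be independent and identically distributed,
with a law whose support in $L^1$ is $\{\|d\|\le\delta\}$. Then, from any initial
history, almost surely the solution eventually stays within $C\delta+o(1)$ of
one member of $\cL_r$.
\end{corollary}

\begin{proof}
For $t\ge r$ all histories lie in one compact set. By (c) and continuous
dependence, the probability of coming within $\eta_0$ of a member of $\cL_r$ in a
suitable fixed time is bounded below on that set. By independence, this almost
surely happens at some time. Then (b) applies.
\end{proof}

We now turn to the proof of the Theorem.

\subsection*{Fronts}

The three lemmas here are analogues for $Q$ of results of Fife and
McLeod~\cite{FM} on reaction-diffusion equations; see also~\cite{GR}. We state
them for increasing fronts. Applying $K$ gives the decreasing case.

For a front $\Phi$ with lag $c$, let $Tv=(Qv)(\cdot+c)$, so that $T\Phi=\Phi$. Let
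$L$ be the derivative of $T$ at $\Phi$. It is an integral operator whose kernel is
continuous and positive for $s<t+c$. Translation invariance gives
$L\dot\Phi=\dot\Phi$.

\begin{lemma}\label{slide}
Let $\Phi$ be a front from $p$ to $q$ with lag $c$, where $p<q$ are in $\cP$. Then
$c>0$ and $\dot\Phi>0$. If $\tilde\Phi$ is a front from $\tilde p$ to $\tilde q$ with
lag $\tilde c\ge c$, and $p\le\tilde p<q\le\tilde q$, then $\tilde\Phi$ is a translate
of $\Phi$.
\end{lemma}

\begin{proof}
If $c\le0$, causality gives $\Phi(t)\le\Phi(t-c)=Q\Phi(t)\le k^2(\Phi(t))$. This is
false where $\Phi(t)$ is slightly above $p$. So $c>0$. If $\dot\Phi(s)>0$, then
$\dot\Phi=L\dot\Phi>0$ on $[s-c,\infty)$. Repeating this, $\dot\Phi>0$ everywhere.

Since $p$ and $q$ are attracting, (K2) and (K3) provide $A,\eta>0$ and $\rho<1$
such that
\begin{equation}\label{ends}
T(\Phi-m)(t)\ge\Phi(t)-\rho m\qquad\text{for }|t|\ge A,\ 0\le m\le\eta .
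\end{equation}
Let $v_\xi=\tilde\Phi(\cdot+\xi)$. As $\tilde c\ge c$, we have $v_\xi\ge Tv_\xi$.
Suppose that
\begin{equation}\label{test}
v_\xi\ge\Phi\ \text{ on }[-A,A],\qquad v_\xi\ge\Phi-\eta\ \text{ on }\R .
\end{equation}
Then $m=\sup(\Phi-v_\xi)_+$ satisfies $m\le\rho m$, by~(\ref{ends}) and
$v_\xi\ge T(\Phi-m)$. So (\ref{test}) implies $v_\xi\ge\Phi$.

Now (\ref{test}) holds for large $\xi$, while $v_\xi\ge\Phi$ fails for very negative
$\xi$ because $\tilde p<q$. Take the least $\xi$ with $v_\xi\ge\Phi$. If
$v_\xi(s)>\Phi(s)$ for some $s$, then $v_\xi\ge Tv_\xi>\Phi$ on $[s-c,\infty)$, and
hence everywhere. But then (\ref{test}) holds for a slightly smaller $\xi$, a
contradiction. So $v_\xi=\Phi$.
\end{proof}

In particular, a front between points $p<q$ of $\cP$ is unique up to translation.
We write $c(p,q)$ for its lag. For two different pairs that are joined by fronts,
\begin{equation}\label{order}
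p\le\tilde p<q\le\tilde q\quad\Longrightarrow\quad c(\tilde p,\tilde q)<c(p,q).
\end{equation}
A {\em terrace\/} from $p$ to $q$ is a chain $p=m_0<\dots<m_l=q$ in $\cP$, with
fronts from $m_{i-1}$ to $m_i$ whose lags satisfy $c_1\le\dots\le c_l$.

\begin{lemma}\label{terrace}
Any two points $p<q$ of $\cP$ are joined by a terrace.
\end{lemma}

\begin{proof}
We use the rescaling device of Yagisita~\cite{Y} and Fang and Zhao~\cite{FZ}.
Choose levels $z_1<z_2<\cdots$, one in each gap between consecutive fixed points
of $k^2$ in $[p,q]$. Take $\eps>0$ so small that all of them lie in
$(p+\eps,q-\eps)$. Let $\phi^+$ jump at $0$ from $p+\eps$ to $q$, and let $\phi^-$
jump at $0$ from $p$ to $q-\eps$. By causality, $Q\phi^+\le\phi^+$. Since
$k^2(q-\eps)>q-\eps$, we have $Q\phi^-\ge\phi^-(\cdot-E)$ for some $E>0$.

For $\kappa>1$, the order-preserving map $\phi\mapsto(Q\phi)(\kappa\,\cdot)$ lowers
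$\phi^+$ and raises $\phi^-(\cdot-E/(\kappa-1))$. Its iterates starting at $\phi^+$
therefore decrease to a nondecreasing fixed point $\phi_\kappa$ lying between
these two functions. Choose $t_i$ with $\phi_\kappa(t_i)=z_i$. Then
$0\le(\kappa-1)t_i\le E$.

Let $\kappa\to1$ along a sequence such that $(\kappa-1)t_i\to c_i$, the differences
$t_{i+1}-t_i$ converge in $[0,\infty]$, and $\phi_\kappa(t_i+\cdot)\to\Phi_i$
locally uniformly. Then $Q\Phi_i=\Phi_i(\cdot-c_i)$, $\Phi_i(0)=z_i$ and
$c_i\le c_{i+1}$. The limits $\Phi_i(\pm\infty)$ are fixed points of $k^2$ in
$[p,q]$. If $t_{i+1}-t_i$ stays bounded, $\Phi_{i+1}$ is a translate of $\Phi_i$.
Otherwise $z_i\le\Phi_i(+\infty)\le\Phi_{i+1}(-\infty)\le z_{i+1}$, so these two
limits coincide. Discarding repetitions, we obtain a chain of fronts from $p$ to
$q$ with nondecreasing lags.

It remains to show that two of them, say $\Phi_1$ and $\Phi_2$, cannot meet at a
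repelling point $e$. As $(k^2)'(e)>1$, (K3) gives $\eta>0$ and a compactly
supported $g\ge0$ with $m=\int g>1$, such that the kernel of $Q$ is at least
$g(t-s)$ at every input within $\eta$ of $e$. Let $y_1=\min(e-\Phi_1,\eta)$ and
$y_2=\min(\Phi_2-e,\eta)$. Since $y_1$ is nonincreasing and $c_1\le c_2$, both
satisfy
\[
y_i(\cdot-c_2)\ge\min(g*y_i,\eta).
\]
Translate them so that $0<y_1(0)=y_2(0)\le\eta/m$. Then $y=\min(y_1,y_2)$ is
nonzero, is at most $\eta/m$, vanishes at $\pm\infty$, and satisfies
$y(\cdot-c_2)\ge g*y$. Integrating over $[-R,R]$, we find that
$(m-1)\int_{-R}^Ry\to0$ as $R\to\infty$. This is impossible.
\end{proof}

\begin{lemma}\label{merge}
Let $p<q<q'$ be in $\cP$, with fronts from $p$ to $q$ and from $q$ to $q'$. There is
a front from $p$ to $q'$ if and only if $c(p,q)>c(q,q')$.
\end{lemma}

\begin{proof}
If there is one, (\ref{order}) gives $c(q,q')<c(p,q')<c(p,q)$. If there is none,
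take a terrace from $p$ to $q'$; it has $l\ge2$. If $m_1<q$, choose $i$ with
$m_{i-1}<q\le m_i$. Then (\ref{order}) gives $c_i\le c(p,q)<c_1$, which is absurd.
If $m_{l-1}>q$, choose $i$ with $m_{i-1}\le q<m_i$. Then $c_l<c(q,q')\le c_i$, which
is absurd as well. So $l=2$ and $m_1=q$, whence $c(p,q)\le c(q,q')$.
\end{proof}

\subsection*{Square Waves}

Throughout this subsection, $\Phi$ is a front from $a\in\cP$ to $b=k(a)>a$.

\begin{lemma}\label{linear}
There are a bounded linear functional $\psi$ and constants $C$ and $\rho<1$ such
that $\|L^jy-\psi(y)\dot\Phi\|\le C\rho^j\|y\|$ for all bounded Borel $y$ and all
$j\ge0$.
\end{lemma}

\begin{proof}
We use Harris' theorem in the form given in~\cite{HM}. Let a Markov kernel $\Pi$
satisfy $\Pi V\le\gamma V+C_0$, with $V\ge0$ and $\gamma<1$. Suppose that, for some
$R>2C_0/(1-\gamma)$, the measures $\Pi(t,\cdot)$ with $V(t)\le R$ dominate a common
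nonzero measure. Then $\Pi^j$ converges exponentially to integration against an
invariant probability measure, in the operator norm associated with
$\sup|\varphi|/(1+V)$.

Take $\Pi\varphi=L(\dot\Phi\varphi)/\dot\Phi$ and $V=1/\dot\Phi$. By~(\ref{ends}),
$L1\le\gamma+C_0\dot\Phi$ for some $\gamma<1$ and $C_0$, which is the first
condition. Sublevel sets of $V$ are compact. For $t$ in such a set, the density of
$\Pi(t,\cdot)$ is bounded below on a unit interval to the left of the set. This is
the second condition. Now put $\varphi=y/\dot\Phi$.
\end{proof}

From the definition, $S=\Phi+o(1)$ for $|t|\le7r/8$, and $S=K\Phi(\cdot-r)+o(1)$ for
$|t-r|\le7r/8$. Hence $S(t)=KS(t-r)+o(1)$ on $\R$. We say that $u$ is
{\em $\eta$-near at time $\tau$\/} if $|u(\tau+t)-\Phi(t)|\le\eta$ for $|t|\le3r/4$.

\begin{lemma}\label{trap}
There are $\eta_1,C>0$ and an integer $J$ such that the following holds for large
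$r$ and $\eta,\delta\le\eta_1$. Suppose that $u$ is $\eta$-near at time $\tau$ and
that $|u(t)-Ku(t-r)|\le\delta$ for $t\ge\tau$. Then
\[
|u(\tau+t)-S(t)|\le C(\eta+\delta)+o(1)\qquad\text{for }0\le t\le(J+4)P,
\]
and $u$ is $(\eta/2+C\delta+o(1))$-near at a time within $1$ of $\tau+(J+1)P$.
\end{lemma}

\begin{proof}
Let $\tau=0$. Applying (K2) on successive intervals of length $r$, we get
$|u-S|\le C_j(\eta+\delta)+o(1)$ on $[0,jP]$ for each fixed $j$. Let $y$ equal
$u(P+\cdot)-\Phi$ for $|t|\le7r/8$ and zero elsewhere. Then
$\|y\|\le C_2(\eta+\delta)+o(1)$. For fixed $J$ and $|t|\le4r/5$,
\[
u((J+1)P+t)=T^J(\Phi+y)(t)+O(\delta)+o(1).
\]
By (K3) and Lemma~\ref{linear},
\[
\|T^J(\Phi+y)-\Phi(\cdot+\psi(y))\|\le\big(C\rho^J+\omega_J(\|y\|)\big)\|y\|,
\]
where $\omega_J(z)\to0$ as $z\to0$. Choose $J$, and then $\eta_1$, so that the factor
in parentheses is at most $1/(2C_2)$ and $|\psi(y)|\le1$. The required time is
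$(J+1)P-\psi(y)$.
\end{proof}

\begin{lemma}\label{unique}
Let $\eps$ be small and $r$ large. Suppose that $u$ and $\tilde u$ both solve
$u(t)=Ku(t-r)$ on $\R$, and that on every interval of length $4r$ each is within
$\eps$ of some translate of $S$. Then $\tilde u$ is a translate of $u$, and $u$ is
periodic. The difference between its period and $P$ tends to zero as $\eps\to0$
and $r\to\infty$.
\end{lemma}

\begin{proof}
In this proof, $o(1)$ refers to $\eps\to0$ and $r\to\infty$. Let
$\ell(y)=\int_0^1y$. Since $\dot\Phi>0$, there are times $\tau_j$, $j\in\Z$, such
that $v_j=u(\tau_j+\cdot)$ satisfies
\[
\ell(v_j)=\ell(\Phi),\qquad v_j=\Phi+o(1)\ \text{ for }|t|\le7r/8,\qquad
\theta_j:=\tau_{j+1}-\tau_j-P=o(1).
\]
The derivatives $\dot v_j$ are equicontinuous, so also $\dot v_j=\dot\Phi+o(1)$ there.
Choose $\tilde\tau_j,\tilde v_j,\tilde\theta_j$ in the same way for $\tilde u$, and let
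\[
D_1=\sup_j\sup_{|t|\le3r/4}|v_j-\tilde v_j|,\qquad
D_2=\sup_j|\theta_j-\tilde\theta_j|,\qquad D=D_1+D_2 .
\]
Let $D'$ be defined like $D$, but with the interval $[-3r/4,3r/2]$, which covers a
whole cycle. Since $\tilde u$ is Lipschitz,
\begin{equation}\label{growth}
|v_j(t)-\tilde v_j(t)|\le CD'(1+|t|/r)\qquad\text{for all }t .
\end{equation}
On $[3r/4,3r/2]$ we have $v_j(t)=Kv_j(t-r)$, so (K2) gives $D'\le CD+o(1)D'$. Thus
(\ref{growth}) holds with $D$ in place of $D'$.

Fix $J$. We have $v_{j+J}=(T^Jv_j)(\cdot+\Theta)$, where
$\Theta=\theta_j+\dots+\theta_{j+J-1}$, and similarly for $\tilde u$. Let $y$ equal
$v_j-\tilde v_j$ for $|t|\le7r/8$ and zero elsewhere. By (K2), (K3)
and~(\ref{growth}), for $|t|\le3r/4$,
\begin{equation}\label{diff}
(v_{j+J}-\tilde v_{j+J})(t)=(L^Jy)(t+\Theta)+(\Theta-\tilde\Theta)\dot\Phi(t)+o(1)D .
\end{equation}
By Lemma~\ref{linear}, the right side is a multiple of $\dot\Phi$ up to an error
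$(C\rho^J+o(1))D$, with $C$ independent of $J$. The functional $\ell$ vanishes on
the left side, and $\ell(\dot\Phi)>0$. Hence $D_1\le(C\rho^J+o(1))D$. Applying $\ell$
to~(\ref{diff}) with $J=1$ gives $D_2\le CD_1+o(1)D$. For a large fixed $J$, these
inequalities force $D=0$. So $v_j=\tilde v_j$. The choice $\tilde u=u$,
$\tilde\tau_j=\tau_{j+1}$ shows that $u$ has period $P+\theta_0$.
\end{proof}

\begin{proof}[Proof of\/ {\rm(a)} and\/ {\rm(b)}]
If $\delta$ is small and $r$ is large, Lemma~\ref{trap} can be applied repeatedly.
By~(\ref{signal}), we obtain the following. If $\|d\|\le\delta$ and the input of a
solution is $\eta$-near at a time $\tau\ge2r$, with $\eta\le\eta_1$, then on every
later interval of length $4r$ it is within $C(\eta+\delta)+o(1)$ of a translate of
$S$. For late intervals the bound is $C\delta+o(1)$, and it is $o(1)$ if $d$
eventually vanishes. In the last case, Lemma~\ref{unique} applies to the entire
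solutions in the $\omega$-limit set. That set is therefore a periodic orbit
$\Gamma$, the same for all such solutions.

One such solution is obtained by taking $d=0$ and starting from the history that
the input $S$ produces in~(\ref{sys1}). By~(\ref{iss}), its input is $o(1)$-near at
time $P$. This proves (a).

If $\dist(x_0,\Gamma)\le\eta$, then by~(\ref{iss}) the solution stays within
$C(\eta+\delta)$ of a solution on $\Gamma$ for $0\le t\le10r$. So its input is
$(C(\eta+\delta)+o(1))$-near at some time in $[2r,5r]$. The bounds above,
with~(\ref{iss}), give the estimates in (b). If $\Gamma$ were not Lyapunov stable,
undisturbed solutions starting ever closer to it would reach a fixed distance
from it, at times tending to infinity. A limit of their translates would be an
entire solution contradicting Lemma~\ref{unique}.

The steady state is simpler. If $|k'(\baru)|<1$, there is $\rho<1$ such that
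$|k(z)-\baru|\le\rho|z-\baru|$ near $\baru$. If $\eta$ is small and
$|u-\baru|\le\eta$ on an interval of length $2r$, then monotonicity gives
$|u-\baru|\le\rho\eta+\delta+o(1)$ on the next interval of length $r$. So $u$
remains close to $\baru$, and $m=\limsup|u-\baru|$ satisfies
$m\le\rho m+\limsup|d|$. Likewise, an undisturbed entire solution that stays close
to the steady state equals it. Stability follows as before.
\end{proof}

\subsection*{Weak Forcing Produces a Step Function}

For (c), it is enough to take $\delta$ small and to use disturbances of size
$3\delta$. We spend part of this allowance on making the memory finite. Define
$K_Mu(t)$ as the value at $t$ of the response to the input that equals $u$ from time
$t-M$ on, and that equals the mean of $u$ over $[t-M,t]$ before then. Thus
$K_Mu(t)$ depends only on $u$ in $[t-M,t]$. The operator $K_M$ takes values in
$h(X)$ and equals $k$ on constants. By (K1) and (K2), it satisfies (K1), with some
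Lipschitz constant $\Lambda\ge1$, and $K_M\to K$ uniformly as $M\to\infty$. Put
$Q_M=K_M^2$.

Up to translation, there are finitely many fronts between points of $\cP$. For each
of them, let $\hat\Phi$ equal $\Phi$ on $[-B,B]$ and $\Phi(\pm\infty)$ outside. We fix
$M,B$ large and $\eps>0$ small, so that $\|K_Mu-Ku\|\le\delta$ for all $u$,
$\|\hat\Phi-\Phi\|\le\delta$, and
\begin{equation}\label{pseudo}
|c'-c|\le2\eps\quad\Longrightarrow\quad
0<c'<2M\ \text{ and }\ \|Q_M\hat\Phi-\hat\Phi(\cdot-c')\|\le\delta .
\end{equation}

Suppose that (c) fails. Then there are delays $r_i\ge i$ and histories for which no
disturbance of size $3\delta$ vanishing after time $ir_i^2$ works. We drop the
index $i$. Let each solution run undisturbed for a time $2r$, and move the time
origin there, so that $u$ is given for $t<0$. Call a continuation of $u$
{\em admissible\/} if
\[
|u(t)-K_Mu(t-r)|\le\delta\qquad\text{for }t\ge0 .
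\]
By~(\ref{signal}), for large $r$ it is realized by a disturbance of size at most
$3\delta$.

A {\em pattern\/} is a right-continuous step function $w:\R\to\cP$ with locally
finitely many jumps, such that $w(s+1)=k(w(s))$. Let $w_\eta(s)$ and $w^\eta(s)$ be
its minimum and maximum on $[s-\eta,s+\eta]$. A signal {\em fits $w$ with accuracy
$\eta$ at time $t_0$\/} if
\[
w_\eta(s)\le u(t_0+rs)\le w^\eta(s)\qquad\text{for }-2\le s<0 .
\]
The pattern is {\em attainable\/} if, for each $\eta>0$ and all large $r$ in our
sequence, some admissible continuation fits it with accuracy $\eta$ at a time
$O(r^2)$.

\begin{lemma}\label{clean}
After passing to a subsequence, some pattern is attainable.
\end{lemma}

\begin{proof}
For $\mu\in\R^2$ with $|\mu|\le\delta$, let $d_\mu(s)=\mu_1\cos\pi s+\mu_2\sin\pi s$.
Consider the admissible continuation
\[
u^\mu(t)=K_Mu^\mu(t-r)+d_\mu(t/r),\qquad t\ge0 .
\]
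Put $v^\mu_j(t)=(-1)^ju^\mu(t+jr)$ and $F_jv=(-1)^{j+1}K_M((-1)^jv)$. The maps $F_j$
{\em preserve\/} order. Since $d_\mu(s+1)=-d_\mu(s)$,
\begin{equation}\label{rec}
v^\mu_{j+1}(t)=F_jv^\mu_j(t)+d_\mu(t/r)\qquad\text{if }t+(j+1)r\ge0 .
\end{equation}
For other $t$, the value $v^\mu_{j+1}(t)$ does not depend on $\mu$. Let $J$ be the
largest even integer not exceeding $r/(12M)$.

\medskip\noindent
{\em Step 1: a bias dominates a shift.}
Fix $s_0\in[-1,0]$. Suppose that $d_{\mu'}-d_\mu\ge\nu\ge0$ for $|s-s_0|\le1/3$. Let
$I_j$ be the interval $|t-rs_0|\le r/3-(j+1)M$. By induction from $j=-1$, we have
$v_j^{\mu'}\ge v_j^\mu$ on $I_j$. Therefore
\begin{equation}\label{vertical}
v_J^{\mu'}\ge v_J^\mu+\nu\qquad\text{on }I_J .
\end{equation}
We claim that also, for $1\le j\le J$,
\begin{equation}\label{horizontal}
v_j^{\mu'}(t)\ge v_j^\mu(t+\xi)\qquad\text{for }t\in I_j,\quad
|\xi|\le(j-1)\frac{\nu}{2\Lambda}.
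\end{equation}
This holds for $j=1$. Assume it for some $j<J$, and let $t\in I_{j+1}$ and
$|\xi'|\le\nu/(2\Lambda)$. Then
\[
F_jv_j^{\mu'}(t)\ge F_jv_j^\mu(t+\xi)\ge F_jv_j^\mu(t+\xi+\xi')-\nu/2 .
\]
Moreover, $|\xi+\xi'|/r\le\nu/24$ and $d_\mu$ has Lipschitz constant $\pi\delta$, so
\[
d_{\mu'}(t/r)\ge d_\mu((t+\xi+\xi')/r)+\nu/2 .
\]
Equation~(\ref{rec}) applies both at $t$ and at $t+\xi+\xi'$. Adding the two
inequalities proves the claim.

\medskip\noindent
{\em Step 2: thresholds are Lipschitz.}
Rotate the parameters, writing $d_\mu(s)=\alpha\cos\pi(s-s_0)+\beta\sin\pi(s-s_0)$.
For $|s-s_0|\le1/6$ and $|\alpha|,|\beta|\le\delta/2$, let
$Y_r(s,\alpha,\beta)=u^\mu(Jr+rs)=v_J^\mu(rs)$. In Step 1 we may take
$\nu=(\alpha'-\alpha)/2-|\beta'-\beta|$ whenever this is nonnegative. Since $J$ is
proportional to $r$, (\ref{horizontal}) gives a constant $C$, independent of $r$ and
of the history, such that
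\[
\alpha'-\alpha\ge2|\beta'-\beta|+C|s'-s|\quad\Longrightarrow\quad
Y_r(s',\alpha',\beta')\ge Y_r(s,\alpha,\beta).
\]
For each repelling fixed point $e$ of $k^2$, let $\gamma_{e,r}(s,\beta)$ be the
infimum of those $\alpha\in[-\delta/2,\delta/2]$ with $Y_r\ge e$, or $\delta/2$ if there
are none. By the last implication, these functions have a common Lipschitz
constant. By~(\ref{vertical}), if $|\alpha|<\delta/2$ and $\alpha\ne\gamma_{e,r}$, then
\begin{equation}\label{margin}
Y_r-e\ \text{ has the sign of }\ \alpha-\gamma_{e,r},\qquad
|Y_r-e|\ge|\alpha-\gamma_{e,r}|/2 .
\end{equation}

Cover $[-1,0]$ by finitely many intervals $|s-s_0|<1/6$. Pass to a subsequence
along which, for each of them and each $e$, the functions $\gamma_{e,r}$ converge
uniformly to a Lipschitz function $\gamma_e$. By the area formula, almost every
$(\alpha,\beta)$ is a regular value of $(s,\beta)\mapsto(\gamma_e(s,\beta),\beta)$: at
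each preimage, $\partial_s\gamma_e$ exists and is nonzero. So we can fix one $\mu$,
with $|\mu|<\delta/2$, such that each of the functions
$s\mapsto\alpha-\gamma_e(s,\beta)$ has finitely many zeros, changes sign at each
of them, and does not vanish at $-1$ or $0$.

\medskip\noindent
{\em Step 3: the pattern.}
Apply this forcing until time $Jr$, and continue with $u(t)=K_Mu(t-r)$ afterwards.
Write $Y_r(s)=u(Jr+rs)$. The repelling points divide $U$ into the basins, under
$k^2$, of the points of $\cP$. Near any $s\in(-1,0)$ other than the zeros just
found, (\ref{margin}) confines $Y_r$, for large $r$, to a compact subset of one
basin. Let $w(s)$ be the corresponding point of $\cP$, and extend $w$ by
$w(s+1)=k(w(s))$. We claim that each $s>-1$ has the following property:
\begin{quotation}
\noindent
{\em In a neighborhood of $s$, and for large $r$, the values of $Y_r$ lie in a fixed
interval whose lower and upper endpoints belong to the basins of\/
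$\min w(s\pm)$ and\/ $\max w(s\pm)$.}
\end{quotation}
Let $s\in(-1,0)$. If a repelling point $e$ is not between $w(s-)$ and $w(s+)$, then
$\alpha-\gamma_e$ does not change sign at $s$. So it does not vanish there,
and~(\ref{margin}) keeps $Y_r$ away from $e$. This gives the property. At $s=0$, the
values just to the left lie in a compact subset of the basin of $w(0-)$. Those just
to the right are images of values near $s=-1$, so they lie in a compact subset of
the basin of $k(w(-1+))=w(0+)$. Finally, the property passes from $s$ to $s+1$, the
interval being replaced by its image under $k$.

Cover $[0,2]$ by finitely many such neighborhoods, of radius less than $\eta$, and
iterate $k^2$. Given $\eps'>0$, we find $m$ such that
$w_\eta-\eps'\le Y_r\le w^\eta+\eps'$ on $[2m,2m+2]$ for large $r$. On the next unit
interval of $s$, define $u$ by clipping $K_Mu(t-r)$ to $[w_{2\eta},w^{2\eta}]$. On the
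one after that, clip it to $[w_{3\eta},w^{3\eta}]$. This is admissible if
$\eps'\max|k'|\le\delta$, and the result fits $w$ with accuracy $3\eta$.
\end{proof}

\subsection*{Removing the Jumps}

A {\em layer\/} from $p$ to $q$, where $p,q\in\cP$, is a function on $\R$ that equals
$p$ to the left of a bounded interval and $q$ to the right of it. To {\em steer\/} a
layer $v_0$ is to choose layers $v_j$, with the same end values, such that
$\|v_{j+1}-Q_Mv_j\|\le\delta$. Suppose that
\begin{equation}\label{tube}
v_j^-\le v_j^+,\qquad Q_Mv_j^-\ge v_{j+1}^--\delta,\qquad Q_Mv_j^+\le v_{j+1}^++\delta .
\end{equation}
Then any $v_0$ between $v_0^-$ and $v_0^+$ can be kept between these barriers:
clipping $Q_Mv_j$ to $[v_{j+1}^-,v_{j+1}^+]$ changes it by at most $\delta$.

In the next lemma, an {\em adjusted lag\/} of a front is any number within $\eps$ of
its lag. The constants may depend on the adjusted lags, but not on $W$.

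\begin{lemma}\label{moves}
Let $v_0$ be a layer located in $[0,W]$, where $W\ge1$.
\begin{itemize}
\item[\rm(i)]
Suppose that $v_0$ goes from $p$ to $q>p$ and has values in $[p,q]$. Take a terrace
from $p$ to $q$, with adjusted lags $c_1'<\dots<c_l'$. Then $v_0$ can be steered so
that, from a step $j_0=O(W)$ on, $v_j$ is exactly the concatenation of the
truncated fronts $\hat\Phi_i$, centered at $jc_i'+O(1)$.
\item[\rm(ii)]
Suppose that $v_0$ goes from $p$ to $p'$ and has values in $[\min(p,p'),q]$, where
$q\in\cP$ exceeds $p$ and $p'$. Suppose that there are fronts from $p$ to $q$ and
from $q$ to $p'$, with adjusted lags $c_1'>c_2'$. Then $v_0$ can be steered, in
$j_0=O(W)$ steps, to a layer with values between $p$ and $p'$.
\end{itemize}
In both cases, the layers up to step $j_0$ are located within $O(W)$ of the origin.
\end{lemma}

\begin{proof}
(i) Let $\Theta_j$ be the concatenation of the $\hat\Phi_i$, centered at
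$jc_i'+i(2B+2M+1)$. These are too far apart to interact under $Q_M$. So
(\ref{pseudo}) gives $\|Q_M\Theta_j-\Theta_{j+1}(\cdot+\xi)\|\le\delta$ for
$|\xi|\le\eps$. Hence the functions $v_j^\pm=\Theta_j(\cdot\pm\xi_j)$, with
$\xi_j=\max(\xi_0-j\eps,0)$, satisfy~(\ref{tube}). They enclose $v_0$ for some
$\xi_0=O(W)$, and they coincide once $j\ge\xi_0/\eps$.

(ii) Let $\Phi_1$ and $\Phi_2$ be the two fronts. Take $v_j^-=\min(p,p')$ and
\[
v_j^+(t)=\min\big\{\hat\Phi_1(t+B+1-jc_1'),\ \hat\Phi_2(t-W-B-1-jc_2')\big\}.
\]
These enclose $v_0$, and they satisfy~(\ref{tube}) by monotonicity
and~(\ref{pseudo}). After $O(W)$ steps the first front has passed the second, and
then $v_j^+\le\max(p,p')$.

The last assertion holds because the barriers move, and $Q_M$ spreads a layer, by
at most $2M$ per step.
\end{proof}

We transfer this to the loop as follows. Suppose that a signal consists of layers
separated by constant stretches longer than $M$. Under $u(t)=K_Mu(t-r)$, each layer
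has a successor one round trip later, which depends on that layer alone. Its
successors of a given parity, shifted back by multiples of $2r$, form an orbit of
$Q_M$. So we can steer each layer separately, acting on every second round trip, with
whichever parity we like. The continuation is admissible for as long as the constant
stretches remain longer than $M$.

To each upward jump of a pattern $w$, attach a terrace with the fewest possible
fronts. To each downward jump, attach the image under $K$ of the terrace one unit
earlier. Let $N(w)$ be the total number of fronts per unit length. Let $V(w)$ be the
total variation of $w$ per unit length, when the points of $\cP$ are relabeled by
consecutive integers.

\begin{lemma}\label{reduce}
If $w$ is attainable and $N(w)\ge2$, then some pattern with lexicographically
smaller $(V,N)$ is attainable.
\end{lemma}

\begin{proof}
Number the fronts from left to right by $i\in\Z$, in such a way that the plateau
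between fronts $0$ and $1$ is an extremum of $w$. Their positions and lags satisfy
$s_{i+N}=s_i+1$ and $c_{i+N}=c_i$. Choose $0<\eps_1<\dots<\eps_N<\eps$, extend this
sequence periodically, and put $c_i'=c_i+\eps_i$. Consider the lines
$s_i+\tau c_i'$, $\tau\ge0$.

Lines from the same jump diverge, because lags are nondecreasing along a terrace.
For a generic choice of the $\eps_i$, the $c_i'$ are not all equal, so by periodicity
some neighboring lines converge. Generically, too, only one pair $(i,i+1)$ modulo
$N$ meets at the first meeting time $\tau_*>0$. Let $w'$ be the pattern at time
$\tau_*$, in which the plateau between this pair has disappeared.

If the two fronts have opposite directions, then $V(w')<V(w)$. If they have the
same direction, then $i\not\equiv0$ modulo $N$, so $\eps_i<\eps_{i+1}$. Hence
$c_i'>c_{i+1}'$ implies $c_i>c_{i+1}$. By Lemma~\ref{merge}, the merged jump is
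joined by a single front. So $V(w')=V(w)$ and $N(w')=N(w)-1$.

It remains to attain $w'$. Start from a signal that fits $w$ with a small accuracy
$\eta$ at time $t_0$. It consists of layers of width $O(\eta r)$, each with values
between its end values. Apply Lemma~\ref{moves}(i) to each layer, on the round trips
on which it is increasing. For $j=\lfloor\tau r\rfloor$, the fronts near time
$t_0+2jr$ are located at
\[
t_0+2jr+r(s_i+\tau c_i')+O(\eta r).
\]
We can therefore continue until $\tau=\tau_*-\sqrt\eta$. At that point the colliding
pair occupies an interval of length $O(\sqrt\eta\,r)$, and all other gaps are at
least a fixed multiple of $r$.

If the two fronts have the same direction, the signal already fits $w'$ with
accuracy $O(\sqrt\eta)$. Otherwise, regard the pair as one layer. Apply
Lemma~\ref{moves}(ii) to it, on the round trips on which its middle plateau is a
maximum, and let the other fronts proceed as before. After $O(\sqrt\eta\,r)$ round
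trips, the signal fits $w'$ with accuracy $O(\sqrt\eta)$. The whole process takes
$O(r)$ round trips, and $\eta$ was arbitrary.
\end{proof}

\begin{proof}[Proof of\/ {\rm(c)}]
By Lemma~\ref{clean} and finitely many applications of Lemma~\ref{reduce}, some
pattern $w$ with $N(w)\le1$ is attainable.

If $N(w)=0$, then $w$ is constant, so $w=\baru\in\cP$. The signal then equals $\baru$
on an interval of length $2r$.

If $N(w)=1$, then $w$ alternates between the points of an attracting two-cycle, and
these are joined by a front $\Phi$. By Lemma~\ref{moves}(i), after $O(r)$ further
round trips the signal equals a translate of $\hat\Phi$ within distance $3r/4$ of
its center. So it is $\delta$-near at that time.

In either case, set $d=0$ in~(\ref{loop}) from then on. Since $\delta$ is small, the
proof of (b) shows that the solution converges to a member of $\cL_r$. The
disturbance had size at most $3\delta$ and lasted for a time $O(r^2)$. This
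contradicts the choice of our sequence.
\end{proof}

\subsection*{Linear Systems with a Nonlinear Output}

Let $\dot x=Ax+Bu$ and $y=-g(Cx)$, where $A$ is Hurwitz, $Ce^{tA}B>0$ for $t>0$, and
$g$ is bounded and $C^1$ with $g'>0$. Then (H1) and (H2) hold on a large invariant
ellipsoid, and the Theorem applies as soon as the scalar map $k$ satisfies (H3).

The simplest case already shows that an attracting two-cycle need not survive. Take
$\dot x=-x+u$ and $y=-g(x)$, with $g$ odd. Let the fixed points of $g$ be $0$,
$\pm\theta$ and $\pm1$, all hyperbolic, where $0<\theta<1$. Let $g$ be close to a step:
$g\le\eps$ on $[0,\theta-\eps]$, and $g\ge1-\eps$ on $[\theta+\eps,\infty)$. Then
$\cP=\{-1,0,1\}$, and $\{-1,1\}$ is an attracting two-cycle of $k=-g$.

By Lemma~\ref{terrace}, there is a front $\Phi$ from $0$ to $1$. Since $K$ is odd,
$-K\Phi$ is another one, so it equals $\Phi(\cdot-c/2)$ by uniqueness. The state
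driven by $\Phi$ thus increases from $0$ to $1$ and satisfies
\[
x(0)=\int_{-\infty}^0e^tg(x(t+c/2))\,dt .
\]
Placing the time origin first where $x=\theta+\eps$, and then where $x=\theta-\eps$,
we find that $1-e^{-c(0,1)/2}=\theta+O(\eps)$. In the same way,
$1-e^{-c(-1,0)/2}=1-\theta+O(\eps)$.

By Lemma~\ref{merge}, for fixed $\theta\ne1/2$ and small $\eps$, the two-cycle is
joined by a front exactly when $\theta<1/2$. In that case $\cL_r$ consists of the
steady state and one square wave. For $\theta>1/2$ it consists of the steady state
alone. The iteration $u^+=k(u)$ has the same phase portrait in both cases.

\section*{Concluding Remarks}

In~\cite{S}, oscillation of the loop is shown to require several steady states of the
extended system. Under (H1)--(H3), we now have an exact form of this connection for
long delays: robust oscillation occurs if and only if two stable steady states of the
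extended system, exchanged by the symmetry $x\leftrightarrow z$, are joined by a
front.

The disturbance cannot be omitted from (c). A solution of period $P_0$ for the delay
$r$ is also a solution for each delay $r+jP_0$ (see~\cite{YP}), so rapid periodic
orbits reappear at arbitrarily long delays. We do not claim that almost every
undisturbed solution converges to a member of $\cL_r$. The Theorem leaves room for
other attractors whose tolerance to disturbances tends to zero as $r\to\infty$, and we
do not know whether they occur. Nor does it decide when unstable periodic orbits exist.

The restriction to one input is essential. Take a loop that has a square wave, and
place next to it an uncoupled copy in which $f$ is replaced by $f/2$. The two periods
are $2r+c+o(1)$ and $2r+2c+o(1)$. By (b), the product of the two orbits is a robustly
attracting torus. It contains no steady state, and any periodic orbit on it has a
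period of order at least $r^2$. It would be interesting to know which robust attractors
are possible with several inputs, and whether, for one input, (H2) can be weakened to
the existence of a nondegenerate characteristic.

\begin{thebibliography}{99}

\bibitem{AS03}
D. Angeli and E.D. Sontag, Monotone control systems,
{\em IEEE Trans. Automat. Control\/} 48 (2003), 1684--1698.

\bibitem{AS08}
D. Angeli and E.D. Sontag, Oscillations in I/O monotone systems under negative
feedback, arXiv:q-bio/0701018.

\bibitem{BC}
P. B\'enilan and M.G. Crandall, Regularizing effects of homogeneous evolution
equations, in {\em Contributions to Analysis and Geometry}, Johns Hopkins Univ.
Press, 1981, 23--39.

\bibitem{CLM}
S.-N. Chow, X.-B. Lin and J. Mallet-Paret, Transition layers for singularly perturbed
delay differential equations with monotone nonlinearities,
{\em J. Dynam. Differential Equations\/} 1 (1989), 3--43.

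\bibitem{D}
C.M. Dafermos, Polygonal approximations of solutions of the initial value problem for
a conservation law, {\em J. Math. Anal. Appl.\/} 38 (1972), 33--41.

\bibitem{E}
G.A. Enciso, A dichotomy for a class of cyclic delay systems,
{\em Math. Biosci.\/} 208 (2007), 63--75.

\bibitem{ESS}
G.A. Enciso, H.L. Smith and E.D. Sontag, Nonmonotone systems decomposable into monotone
systems with negative feedback, {\em J. Differential Equations\/} 224 (2006), 205--227.

\bibitem{FZ}
J. Fang and X.-Q. Zhao, Bistable traveling waves for monotone semiflows with
applications, {\em J. Eur. Math. Soc.\/} 17 (2015), 2243--2288.

\bibitem{F}
J.D. Farmer, Chaotic attractors of an infinite-dimensional dynamical system,
{\em Physica D\/} 4 (1982), 366--393.

\bibitem{FM}
P.C. Fife and J.B. McLeod, The approach of solutions of nonlinear diffusion equations
to travelling front solutions, {\em Arch. Rational Mech. Anal.\/} 65 (1977), 335--361.

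\bibitem{GR}
T. Giletti and L. Rossi, Pulsating solutions for multidimensional bistable and
multistable equations, arXiv:1901.07256.

\bibitem{GMP}
C. Grotta-Ragazzo, C.P. Malta and K. Pakdaman, Metastable periodic patterns in
singularly perturbed delayed equations,
{\em J. Dynam. Differential Equations\/} 22 (2010), 203--252.

\bibitem{HM}
M. Hairer and J.C. Mattingly, Yet another look at Harris' ergodic theorem for Markov
chains, in {\em Seminar on Stochastic Analysis, Random Fields and Applications VI},
Progr. Probab. 63, Birkh\"auser, 2011, 109--117.

\bibitem{H}
M.W. Hirsch, Stability and convergence in strongly monotone dynamical systems,
{\em J. Reine Angew. Math.\/} 383 (1988), 1--53.

\bibitem{MN}
J. Mallet-Paret and R.D. Nussbaum, Global continuation and asymptotic behaviour for
periodic solutions of a differential-delay equation,
{\em Ann. Mat. Pura Appl.\/} 145 (1986), 33--128.

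\bibitem{MS}
J. Mallet-Paret and G.R. Sell, The Poincar\'e--Bendixson theorem for monotone cyclic
feedback systems with delay, {\em J. Differential Equations\/} 125 (1996), 441--489.

\bibitem{R}
D. Ruelle, Small random perturbations of dynamical systems and the definition of
attractors, {\em Comm. Math. Phys.\/} 82 (1981), 137--151.

\bibitem{S}
E.D. Sontag, A remark on monotone I/O systems, arXiv:math/0503311.

\bibitem{Y}
H. Yagisita, Existence of traveling wave solutions for a nonlocal bistable equation:
an abstract approach, {\em Publ. Res. Inst. Math. Sci.\/} 45 (2009), 955--979.

\bibitem{YP}
S. Yanchuk and P. Perlikowski, Delay and periodicity,
{\em Phys. Rev. E\/} 79 (2009), 046221.

\end{thebibliography}

\end{document}
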